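# SHARP ACCURACY THRESHOLDS FOR REGULARIZED GAMES WITH ANY NUMBER OF ACTIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In entropy-regularized games with two actions per player, the accuracy attainable in polynomial time is set by a barrier with two descriptions. It is the cost of replacing the response by a contraction, and it is the error that a chain of players can withstand while carrying one bit. With $2^k$ actions, the first quantity grows by a factor of at least $k$. We show that the computational threshold does not follow it. For every interaction gain below $5/4$, the threshold for the regularized gap in polymatrix games is exactly the two-action barrier, however many actions the players have. When error is measured in payoffs, the threshold is independent of the number of actions at every gain. The algorithm grows each player's probability mass on a fixed schedule, and an exact inequality reduces its analysis to two actions. For payoff error we also determine the threshold between polynomial time and PPAD-hardness for every fixed random utility model with an efficiently computable Lipschitz response.

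## 1 INTRODUCTION

Entropy regularization is usually applied to players with many actions (Cen et al., 2021; Sokota et al., 2023). Its exact computational limits, however, have been worked out for two. Anonymous (2026) found the accuracy at which binary logit games pass from polynomial time to PPAD-completeness, and left larger action sets and other responses open. That result rests on a coincidence: the error needed to make a response contractive equals the error needed to erase a binary signal. The coincidence already fails with four actions. We ask which of the two quantities governs computation once they separate.

**Model and Accuracy.** Player $i$ chooses a distribution $x_i$ on $q_i$ actions. Its *field* and its logit response are

$$h_i(x)=b_i+\sum_j A_{ij}x_j,\qquad p(h_i(x)),\qquad\text{where } p(c)_a=\frac{e^{c_a}}{\sum_{a'}e^{c_{a'}}}. \tag{1}$$

The field is the vector of expected payoffs in a polymatrix game, multiplied by the inverse temperature $\lambda$. The *gain* is the spectral radius

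$$\kappa=\rho(M),\qquad M_{ij}=\max_{a,a'}|A_{ij}(a,a')|. \tag{2}$$

A binary system $z=\tanh(Cz+\beta)$ is the case $A_{ij}=C_{ij}\chi\chi^{\mathsf T}$, $b_i=\beta_i\chi$ with $\chi=(1,-1)$. Then $\kappa=\rho(|C|)$, as in Anonymous (2026).

We compare a strategy $x$ with a response $p=p(c)$ through three losses:

$$\ell_{\rm KL}=D_{\rm KL}(x\|p),\qquad \ell_{\rm res}=\|x-p\|_1,\qquad \ell_{\rm fld}=\min\{\|y-c\|_\infty: x=p(y)\}. \tag{3}$$

The loss of a profile is the largest loss of any player. The KL loss is $\lambda$ times the player's best improvement in regularized payoff (Blondel et al., 2020). For two actions, the residual is $|z-\tanh h|$. The *field error* is the smallest change of field that makes the strategy an exact response. It is the regularized counterpart of the error in a well-supported equilibrium.

Inputs are rational and encoded in binary. For field error, a strategy is output through a rational vector $y$ with $x=p(y)$.

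### 1.1 Contributions and Main Results

Let $d(z,r)$ be the KL divergence between distributions on $\{\pm1\}$ with means $z$ and $r$. For $K>1$, let $s_K>0$ solve $s=\tanh(Ks)$, and put

$$\mathfrak G(K)=\max_{0\le z\le s_K}d(z,\tanh Kz),\qquad \mathfrak B(K)=\max_{z\ge0}\{\tanh Kz-z\},$$

$$\mathfrak F(K)=K\mathfrak B(K)=\sqrt{K(K-1)}-\operatorname{arsinh}\sqrt{K-1}. \tag{4}$$

Extended by zero to $K\le1$, all three are nondecreasing and 1-Lipschitz. The first two are the binary barriers of Anonymous (2026).

Table 1: Losses, barriers, and gain limits. The clock $T$ is used in Section 2, and $z_m$ is the maximizer defining $\mathfrak G(m)$.

| Loss | Barrier $H$ | Gain limit $K_*$ | Clock $T(m)$ |
|---|---|---|---|
| KL | $\mathfrak G$ | $5/4$ | $mz_m$ |
| Residual | $\mathfrak B$ | $(1+\sqrt2)/2$ | $\operatorname{arsinh}\sqrt{m-1}$ |
| Field error | $\mathfrak F$ | $\infty$ | $\sqrt{m(m-1)}$ |

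Our main result is that additional actions cost no accuracy.

**Theorem 1.1 (Upper Bounds for Any Number of Actions).** *Fix a row of Table 1 and $1\le K_0<K_*$. Given a game with arbitrary action sets and gain $\kappa\le K_0$, and given $\delta>0$, a deterministic algorithm finds a profile with loss at most $H(\kappa)+\delta$. Its running time is polynomial in the input length and $1/\delta$.*

**Theorem 1.2 (Matching Hardness).** *Fix a row of Table 1 and rationals $1<K<K_*$ and $0<g<H(K)$. Finding a profile with loss at most $g$ in games of gain at most $K$ is PPAD-hard. This holds with two actions, bounded fields, and at most three neighbors per player.*

For KL and residual loss, hardness is due to Anonymous (2026, Theorem 1.2), with six neighbors and even with inverse-polynomial margins. We include a short proof that covers all three losses. Together, the two theorems identify $H(K)$ as the exact threshold for polymatrix games with unrestricted action sets.

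The binary algorithm iterates a $1/K$-Lipschitz approximation of the response. No such approximation can prove Theorem 1.1.

**Theorem 1.3 (Cost of Response Approximation).** *Let $K>1$ and $q=2^k$. If $f$ maps $\mathbb R^q$ to distributions and $\|f(c)-f(c')\|_1\le\|c-c'\|_\infty/K$, then*

$$\sup_c D_{\rm KL}(f(c)\|p(c))\ge k\,\mathfrak G(K).$$

**Other Responses.** Call a map $\sigma$ from $\mathbb R^q$ to distributions a *substitute response* if it is Lipschitz, is computable to any number of bits in polynomial time, and has $\sigma_{a'}(y)$ nonincreasing in $y_a$ for all $a'\ne a$. Every additive random utility model has the last property. A *$g$-equilibrium* is a profile $x_i=\sigma(y_i)$ with $\|y_i-h_i(x)\|_\infty\le g$ for all $i$. Define

$$\omega_\sigma(t)=\tfrac12\sup_{\|y-y'\|_\infty\le2t}\|\sigma(y)-\sigma(y')\|_1,\qquad \mathfrak F_\sigma(K)=\sup_{t\ge0}\{K\omega_\sigma(t)-t\}. \tag{5}$$

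**Theorem 1.4 (Every Substitute Response).** *Fix a substitute response $\sigma$.*

*(a) If $g\ge\mathfrak F_\sigma(\kappa)+\delta$, a $g$-equilibrium can be found in time polynomial in the input length, $\kappa$, and $1/\delta$.*

*(b) For fixed rationals $K>0$ and $0<g<\mathfrak F_\sigma(K)$, finding a $g$-equilibrium in games of gain at most $K$ is PPAD-hard, with bounded fields and at most three neighbors per player.*

For logit, $\omega_\sigma(t)=\tanh t$ for every $q\ge2$, so $\mathfrak F_\sigma=\mathfrak F$. For binary probit with standard normal shocks, $\omega_\sigma(t)=\operatorname{erf}t$. For Euclidean projection onto the simplex with $q$ even, $\omega_\sigma(t)=\min\{1,qt\}$, and the threshold is $(K-1/q)_+$. Independence of the number of actions is therefore not shared by all regularizers.

**Larger Gains.** We do not determine the exact KL threshold for $K\ge5/4$, but we locate it within an absolute constant factor. By Hoeffding's lemma, field error $E$ implies KL loss at most $\min\{E^2/2,2E\}$. With $E=\mathfrak F(K)$, this is $O(\mathfrak G(K))$ uniformly in $K$, because $\mathfrak G\ge\mathfrak B^2/2$ and, for large $K$, $\mathfrak G(K)\ge d(\frac12,\tanh\frac K2)\ge K/4-\log 2$.

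An exact extension to all gains would have strong consequences. Since $\mathfrak G(K)\le K/4$, an algorithm polynomial in the gain would compute $(1/8+\epsilon)$-Nash equilibria of bimatrix games. For that problem the value $1/3$ was passed only recently (Li and Li, 2026).

### 1.2 Related Work

The closest work is Anonymous (2026). From it we take the binary barriers, the rational weight certificate, and the use of relay chains to lower the gain of a reduction. Wang (2026) gives a sharp Euclidean condition for uniqueness and convergence with many actions, but does not classify accuracy beyond it. Without regularization, Deligkas et al. (2017) compute $(1/2+\epsilon)$-equilibria of polymatrix games. Epasto et al. (2020) prove that Lipschitz approximations of the maximum lose a factor $\log q$ in the norms we use. Theorem 1.3 is an analogue for the logit response that applies at every gain above one.

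Several ingredients have classical counterparts. Tracing logit equilibria in the inverse temperature goes back to McKelvey and Palfrey (1995) and Turocy (2005). Building a distribution by adding mass resembles continuous greedy (Calinescu et al., 2011), and our steering step resembles extremal aiming in pursuit games (Krasovskii and Subbotin, 1988). Appendix A uses the chord bound behind reverse Pinsker inequalities (Binette, 2019). The algorithm for Theorem 1.4 is a form of interval iteration (Moore, 1966).

### 1.3 Proof Roadmap

1. **One Player (Section 2).** A player that may use its history can follow a moving field at limited speed, provided that it starts with only part of its probability mass. While the mass grows, its loss stays below the binary barrier.

2. **Algorithms Above the Thresholds (Section 3).** Geometrically decreasing movement budgets couple these one-player rules into a solver. Nested boxes handle general responses.

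3. **Hardness Below the Thresholds (Section 4).** Below the barrier, one bit survives an arbitrarily long chain. This suffices to encode Pure-Circuit at the required gain.

## 2 A CONTINUATION THEOREM FOR ONE PLAYER

We first show why a fixed approximation of the response cannot reach the barrier.

*Proof of Theorem 1.3.* Index the actions by $a\in\{\pm1\}^k$, and let $z$ attain $\mathfrak G(K)$. For $s\in\{\pm1\}^k$, define $c^s_a=Kz\langle s,a\rangle$. Under $p(c^s)$, the variables $s_ja_j$ are independent with mean $\tanh Kz$. Let $\mu_j(s)$ be the mean of $s_ja_j$ under $f(c^s)$.

If $s'$ differs from $s$ only in coordinate $j$, then

$$\mu_j(s)+\mu_j(s')\le\|f(c^s)-f(c^{s'})\|_1\le2z.$$

Hence $\mathbb E_s\mu_j(s)\le z$ for uniform $s$. Divergence from a product distribution is at least the sum of the marginal divergences. Also, $d(\cdot,\tanh Kz)$ is convex and decreases up to $\tanh Kz\ge z$. Therefore

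$$\mathbb E_sD_{\rm KL}(f(c^s)\|p(c^s))\ge\sum_j\mathbb E_s\,d(\mu_j(s),\tanh Kz)\ge k\,d(z,\tanh Kz).\qquad\square$$

This argument uses $2^k$ fields at once, whereas a solver meets only one sequence of fields. We exploit the difference by letting a player hold an unnormalized vector $mx$ whose *mass* $m$ grows over time.

For a row of Table 1, define the mass schedule by $m(\tau)=1$ for $\tau\le0$ and $T(m(\tau))=\tau$ for $\tau>0$. Lemma 2.4 shows that this is well defined for KL.

**Theorem 2.1 (Continuation).** *Let $\tau<\tau'$, $\Delta=\tau'-\tau$, $m=m(\tau)$, and $m'=m(\tau')\le K_*$. Suppose that*

$$\ell(x,p(c))\le H(m),\qquad \|c'-c\|_\infty\le\Delta.$$

*Then there is a distribution $x'$ with*

$$\ell(x',p(c'))\le H(m'),\qquad \|m'x'-mx\|_1\le\Delta. \tag{6}$$

*It is given by (8) for field error and by (9) for the other two losses.*

Thus $mx/K$ moves $K$ times more slowly than the field is allowed to move. It becomes a probability distribution when $m=K$, and its loss is then at most $H(K)$.

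### 2.1 A Softmax of Growing Mass

Adding mass while the field moves costs less than doing the two separately, because the added mass offsets the decreasing coordinates. Write $t_+=\max\{t,0\}$.

**Lemma 2.2.** *If $\|y'-y\|_\infty\le s'-s$, then*

$$\big\|\cosh^2(s'_+)\,p(y')-\cosh^2(s_+)\,p(y)\big\|_1\le\int_s^{s'}\cosh(2t_+)\,dt. \tag{7}$$

*In particular, $p$ is 1-Lipschitz from $\ell_\infty$ to $\ell_1$.*

*Proof.* Move from $y$ to $y'$ during $[s,s']$ with constant velocity $u\in[-1,1]^q$. At time $t$, put $\bar u=\langle p,u\rangle$ and $\theta=\tanh t_+$. Coordinate $a$ of $\cosh^2(t_+)p$ has derivative $\cosh^2(t_+)\,p_a(u_a-\bar u+2\theta)$. By convexity, the mean absolute value of the last factor is largest when $u$ takes only the values $\pm1$, with the same mean. Hence

$$\sum_ap_a|u_a-\bar u+2\theta|\le\max\{2\theta,\ 1-\bar u^2+2\theta\bar u\}\le1+\theta^2.$$

Now use $\cosh^2(t_+)(1+\theta^2)=\cosh(2t_+)$ and integrate. The last claim is the case $s'\le0$. □

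*Proof of Theorem 2.1 for field error.* Define $s$ by $\tau=\int_0^s\cosh(2t_+)\,dt$, and define $s'$ likewise. Then $m=\cosh^2s_+$, $\mathfrak F(m)=\tau-s$, and $0\le s'-s\le\Delta$. Write $x=p(y)$ with $\|y-c\|_\infty\le\tau-s$, and set

$$y'=y+\frac{s'-s}{\Delta}(c'-c),\qquad x'=p(y'). \tag{8}$$

We have $\|y'-c'\|_\infty\le(\tau-s)+\Delta-(s'-s)=\mathfrak F(m')$. Since $\|y'-y\|_\infty\le s'-s$, Lemma 2.2 bounds the movement by $\Delta$. □

### 2.2 Clipping Likelihood Ratios

For the other two losses, the player spends its budget on the actions whose probabilities are furthest from the response in ratio. Assume $m'-m\le\Delta$, and put

$$Z=mx,\quad \Pi=m'p(c'),\quad \Delta_+=\min\Big\{\frac{\Delta+m'-m}2,\ \|(\Pi-Z)_+\|_1\Big\},\quad \Delta_-=\Delta_+-(m'-m).$$

Then $0\le\Delta_-\le\|(Z-\Pi)_+\|_1$. Choose $0\le\alpha\le1\le\beta$ with $\|(\alpha\Pi-Z)_+\|_1=\Delta_+$ and $\|(Z-\beta\Pi)_+\|_1=\Delta_-$, and define

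$$m'x'=Z'=Z+(\alpha\Pi-Z)_+-(Z-\beta\Pi)_+. \tag{9}$$

**Lemma 2.3.** *The vector $Z'$ has mass $m'$ and satisfies $\|Z'-Z\|_1\le\Delta$ and $\|Z'-\Pi\|_1=(\|Z-\Pi\|_1-\Delta)_+$. Among nonnegative vectors of mass $m'$ within distance $\Delta$ of $Z$, it has the smallest KL loss after normalization.*

*Proof.* Either $Z'=\Pi$ is within the budget, or $\Delta_++\Delta_-=\Delta$. Each coordinate moves toward $\Pi$ without passing it, which gives the first claims.

For optimality, consider the second case, in which $\alpha>0$. The entries of $\log(Z'/\Pi)$ lie in $[\log\alpha,\log\beta]$, an interval containing zero. A competitor $Z''$ adds at most $\Delta_+$ to $Z$ and removes at most $\Delta_-$. Thus

$$\langle\log(Z'/\Pi),Z''-Z\rangle\ge\Delta_+\log\alpha-\Delta_-\log\beta=\langle\log(Z'/\Pi),Z'-Z\rangle.$$

This is the first-order optimality condition for the convex KL objective. □

*Proof of Theorem 2.1 for the residual.* Here $m=\cosh^2\tau_+$, so $dm/d\tau=2\sqrt{m(m-1)}$. This is at most one for $m\le(1+\sqrt2)/2$, so (9) applies. Since $m\mathfrak B(m)=\int_0^\tau(\cosh(2t_+)-1)\,dt$, Lemma 2.2 gives

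$$\|Z-\Pi\|_1\le m\mathfrak B(m)+\|mp(c)-m'p(c')\|_1\le m'\mathfrak B(m')+\Delta.$$

Lemma 2.3 removes the term $\Delta$. □

### 2.3 The KL Loss

A moving field increases the KL loss at a rate bounded by $\|x-p\|_1$. The player can decrease the loss at a rate set by its extreme likelihood ratios. The next lemma says that the balance is worst at the two-action pair defining $\mathfrak G(m)$. Appendix A proves it.

**Lemma 2.4 (Two Actions Are Extremal).** *Let $1<m\le5/4$.*

*(a) The maximizer $z_m$ is unique and smooth in $m$. The clock $T(m)=mz_m$ satisfies $T'(m)\ge1$ and tends to zero as $m\downarrow1$.*

*(b) Put $\nu=1/T'(m)$ and $\Lambda=\nu\frac{d}{dm}[m\mathfrak G(m)]$. Let $x,p$ be positive distributions on any finite set with $D_{\rm KL}(x\|p)=\mathfrak G(m)$. Write $\min_ax_a/p_a=e^{-2U}$ and $\max_ax_a/p_a=e^{2W}$. Then*

$$m\|x-p\|_1\le\Lambda+(1+\nu)U+(1-\nu)W. \tag{10}$$

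*Proof of Theorem 2.1 for KL.* Part (a) gives $m'-m\le\Delta$. By Lemma 2.3, it suffices to show that some distribution satisfies (6). Let $c(t)$ move from $c$ to $c'$ during $[\tau,\tau']$ with constant velocity $u$, where $\|u\|_\infty\le1$.

Suppose first that $\tau>0$, and fix $\epsilon>0$. By compactness, there is a largest $t\in[\tau,\tau']$ admitting a distribution $\hat x$ with

$$D_{\rm KL}(\hat x\|p(c(t)))\le\mathfrak G(m(t)),\qquad\|m(t)\hat x-mx\|_1\le(1+\epsilon)(t-\tau).$$

Assume $t<\tau'$, and write $p=p(c(t))$. If the first inequality is strict, we can keep $\hat x$ slightly longer, since the mass grows at rate $\nu\le1$. So equality holds.

Starting from $Z=m(t)\hat x$, add mass at rate $(1+\epsilon+dm/dt)/2$ to an action minimizing $\hat x_a/p_a$. Remove mass at rate $(1+\epsilon-dm/dt)/2$ from an action maximizing it. This follows the mass schedule at speed $1+\epsilon$. Consider the mass times the loss,

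$$\Psi=\sum_aZ_a\log\frac{Z_a}{\|Z\|_1\,p_a}.$$

If $\hat x$ has a zero coordinate, the right derivative of $\Psi$ is $-\infty$. Otherwise, by (10), it is

$$m(t)\langle p-\hat x,u\rangle-(1+\epsilon+\nu)U-(1+\epsilon-\nu)W\le\Lambda-\epsilon(U+W)<\Lambda.$$

Since $\Lambda$ is the time derivative of $m(t)\mathfrak G(m(t))$, both conditions persist beyond $t$. This contradiction shows that $t=\tau'$. Letting $\epsilon\downarrow0$ and using compactness gives (6).

If $\tau\le0$, then $x=p(c)$. When $\tau'\le0$, take $x'=p(c')$. Otherwise, first move to the exact response at a small time $t>0$. This costs at most $(t-\tau)+(m(t)-1)$. Apply the previous case from time $t$, and let $t\downarrow0$. □

## 3 ALGORITHMS ABOVE THE THRESHOLDS

Both algorithms use the weight certificate of Anonymous (2026, Lemma B.3). For $\bar\kappa>0$, the system $(\bar\kappa I-M)v=\mathbf 1$ has a positive solution exactly when $\bar\kappa>\kappa$. Bisection therefore yields, in polynomial time, a rational $\bar\kappa>\kappa$ within any requested distance of $\kappa$ and a rational $v>0$ with $Mv\le\bar\kappa v$.

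### 3.1 The Continuation Solver

Decrease $\delta$ if necessary so that $\delta\le1$ and $K_0+\delta\le K_*$. Choose a certificate with $\max\{1,\kappa\}<\bar\kappa\le\max\{1,\kappa\}+\delta/4$, and put

$$K=\bar\kappa+\delta/4,\qquad\gamma=\bar\kappa/K<1.$$

Scale $v$ so that $\gamma v_i\ge K$ for all $i$. Let $N\ge1$ be the least integer with $\gamma^{N+1}v_{\max}\le\delta/8$. Player $i$ has budget $\gamma^tv_i$ in round $t$, and its clock is set by the budget that remains:

$$\tau_i^t=T(K)-v_i\sum_{k=t+1}^N\gamma^k,\qquad m_i^t=m(\tau_i^t). \tag{11}$$

Since $T(K)\le K$, every player starts with $m_i^0=1$ and ends with $m_i^N=K$.

**Algorithm 1: Continuation Solver**

1. Set $c_i^0=b_i$ and $x_i^0=p(b_i)$. For field error, also set $y_i^0=b_i$.
2. For $t=1,\dots,N$ and every player $i$:
   - compute $c_i^t=b_i+K^{-1}\sum_jm_j^{t-1}A_{ij}x_j^{t-1}$;
   - obtain $x_i^t$ by (8) or (9), moving from $(\tau_i^{t-1},c_i^{t-1})$ to $(\tau_i^t,c_i^t)$.
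3. Return $x^N$.

*Proof of Theorem 1.1.* Write $Z_i^t=m_i^tx_i^t$ and $Z_i^{-1}=0$. We claim that

$$\ell(x_i^t,p(c_i^t))\le H(m_i^t),\qquad\|Z_i^t-Z_i^{t-1}\|_1\le\gamma^tv_i. \tag{12}$$

This holds for $t=0$. If it holds for $t$, then

$$\|c_i^{t+1}-c_i^t\|_\infty\le K^{-1}\gamma^t(Mv)_i\le\gamma^{t+1}v_i. \tag{13}$$

For $t<N$, the right side equals $\tau_i^{t+1}-\tau_i^t$, so Theorem 2.1 gives (12) for $t+1$.

At $t=N$, all masses equal $K$, so the formula for $c_i^{N+1}$ gives the true field $h_i(x^N)$. By (13), this field is within $\delta/8$ of $c_i^N$. Each loss is 2-Lipschitz in the field; for KL, the gradient is $p-x$. The final loss is therefore at most

$$H(K)+\delta/4\le H(\kappa)+3\delta/4.$$

The number of rounds is $O(K\delta^{-1}\log(8v_{\max}/\delta))$. Appendix B shows that polynomially many bits keep the additional error below $\delta/4$. □

The round count does not depend on the action sets or the biases. Once the clocks are fixed, each player uses only its own fields.

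### 3.2 Nested Boxes for General Responses

For a general response we maintain a box of candidate vectors $y_i$ for each player. An allowed error of $g$ lets us trim $g$ from both ends of every side.

*Proof of Theorem 1.4(a).* Assume $\delta\le1$. Take a certificate with $\bar\kappa\le\kappa+\delta/2$, and put

$$K=\bar\kappa+\delta/2,\qquad\epsilon=\frac{\delta}{4K^2},\qquad\gamma=\bar\kappa\Big(\frac1K+\epsilon\Big)\le1-\frac\delta{4K}.$$

Since $\omega_\sigma\le1$, the function $\mathfrak F_\sigma$ is 1-Lipschitz, and $\mathfrak F_\sigma(K)\le g$. At scale $R$ we keep nonempty boxes $Q_i\subset\mathbb R^q$ with two properties:

(i) every side of $Q_i$ has half-length at most $t_i=(Rv_i-g)_+$;

(ii) $h_i(\sigma(y))\in Q_i+[-g,g]^q$ for every $y\in\prod_jQ_j$.

Initially, let $Q_i$ have center $b_i$ and half-length $\sum_jM_{ij}$, and take $R$ large enough for (i).

By (5), $K\omega_\sigma(t_j)\le Rv_j$. Each coordinate of $A_{ij}\sigma(y_j)$ therefore ranges, over $Q_j$, in an interval of half-length at most $M_{ij}Rv_j/K$. A grid of $O_\sigma((1+1/\epsilon)^q)$ points encloses this range with additional error at most $\epsilon M_{ij}Rv_j$ at each end. Summing over $j$ encloses coordinate $a$ of $h_i$ in an interval of half-length at most $\gamma Rv_i$.

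Let $I$ be side $a$ of $Q_i$. Intersect the enclosure with $I+[-g,g]$, obtaining $[l,u]$. By (ii), this still contains the range. If $u-l>2g$, replace $I$ by $[l+g,u-g]\subseteq I$. Otherwise, replace $I$ by a point of $I\cap[u-g,l+g]$. Such a point exists because $u-g\le\max I$ and $l+g\ge\min I$.

In both cases $[l,u]$ lies within $g$ of the new side. The new boxes lie inside the old ones, so (i) and (ii) hold at scale $\gamma R$. After polynomially many rounds, $Rv_{\max}\le g$. All boxes are then points, and (ii) says that they form a $g$-equilibrium. Each endpoint can be taken to be an old endpoint or a computed bound shifted by $g$, so bit lengths remain polynomial. □

## 4 HARDNESS BELOW THE THRESHOLDS

One construction proves Theorems 1.2 and 1.4(b). It follows the relay idea of Anonymous (2026), with a saturating player at the end of each chain.

### 4.1 The Source Problem and the Signals

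Pure-Circuit asks for values in $\{0,1,\perp\}$ on the nodes of a possibly cyclic circuit. The values $0$ and $1$ are *pure*. A NOT gate negates a pure input. A NOR gate has output $1$ if both inputs are $0$, and output $0$ if some input is $1$. A PURIFY gate has two outputs, at least one of them pure, and both equal the input when the input is pure. The problem is PPAD-complete even if every node is an output of exactly one gate and an input of exactly one gate (Deligkas et al., 2024, Corollary 2.3).

Every player will have a field $c+\zeta\chi$, where $c$ is a fixed rational vector, $\chi$ is a fixed sign vector, and the scalar $\zeta$ is the player's *drive*.

**Lemma 4.1.** *Under the hypotheses of either theorem, there are $c$, $\chi$, rationals $\mu$, $P>0$, $\zeta_0>0$, $0<a<K$, and a rational affine function $o$ of $\langle\chi,x\rangle$, such that every strategy $x$ with error at most $g$ satisfies the following.*

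*(R) If $\pm\zeta\ge aP$, then $\pm(\langle\chi,x\rangle-\mu)\ge P$.*

*(S) Always $o\in[0,1]$. Moreover, $o\ge4/5$ if $\zeta\ge\zeta_0$, and $o\le1/5$ if $\zeta\le-\zeta_0$.*

*Proof.* For KL and residual loss, take two actions, $c=0$, $\chi=(1,-1)$, $\mu=0$, and $o=(1+\langle\chi,x\rangle)/2$. By continuity, there are rational $a<K$ and $0<P<\tanh aP$ for which the loss between the means $P$ and $\tanh aP$ exceeds $g$. Moving the two means further apart increases the loss, which gives (R). Property (S) holds because $d(3/5,\tanh\zeta)\to\infty$ as $\zeta\to\infty$ and, for the residual, $g<K-1<2/5$.

For field error, (5) provides $t>0$ and $y,y'$ with $\|y-y'\|_\infty\le2t$ and $\|\sigma(y)-\sigma(y')\|_1>2(t+g)/K$. For Theorem 1.2, use the binary logit response. Let $\chi$ be a sign vector of $\sigma(y)-\sigma(y')$, let $c=(y+y')/2$, and put $\psi(\zeta)=\langle\chi,\sigma(c+\zeta\chi)\rangle$.

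By the substitute property, $\langle\chi,\sigma(\cdot)\rangle$ does not decrease when any coordinate moves in the direction of its sign in $\chi$. Hence $\psi$ is nondecreasing, $\psi(t)-\psi(-t)>2(t+g)/K$, and field error at most $g$ implies

$$\psi(\zeta-g)\le\langle\chi,x\rangle\le\psi(\zeta+g).$$

By continuity, we may take $c,t$ rational. Choose rational $\mu$ and $P>(t+g)/K$ with $\psi(-t)\le\mu-P$ and $\mu+P\le\psi(t)$. Then $a=(t+g)/P$ gives (R). For (S), let $o$ map a rational interval slightly larger than $[\inf\psi,\sup\psi]$ increasingly onto $[0,1]$, and take $\zeta_0$ large. □

### 4.2 Gates, Decoding, and Spectral Control

*Proof of Theorems 1.2 and 1.4(b).* Represent each node by a path consisting of a *head*, $L$ *relays*, and a *reader*. If $x$ is the predecessor's strategy, a relay has drive $a(\langle\chi,x\rangle-\mu)$, and the reader has drive $(\zeta_0/P)(\langle\chi,x\rangle-\mu)$. Decode the node as $1$ if its reader has $o\ge4/5$, as $0$ if $o\le1/5$, and as $\perp$ otherwise.

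The head of a gate's output has drive $10aPf$, where $f$ depends on the readers of the gate's inputs:

$$f_{\rm NOT}=\tfrac12-o,\qquad f_{\rm NOR}=\tfrac35-o_1-o_2,\qquad f^{(1)}_{\rm PURIFY}=o-\tfrac25,\quad f^{(2)}_{\rm PURIFY}=o-\tfrac35.$$

By (R) and (S), the output decodes to $1$ if $f\ge1/10$ and to $0$ if $f\le-1/10$. Whenever a gate prescribes a pure output, $f$ has the required sign and magnitude at least $1/5$. The two PURIFY values differ by $1/5$, so one of them always has magnitude at least $1/10$. Every profile with error at most $g$ thus decodes to a solution.

Each interaction block is a multiple of $\chi\chi^{\mathsf T}$. The row sums of $M$ equal $a$ at relays, and elsewhere are at most a constant $C$ independent of $L$. Give heads weight $1$, the $k$th relay weight $(a/K)^k$, and readers weight $(C/K)(a/K)^L$. Then $Mv\le Kv$ holds at relays and readers. It holds at heads once $C^2(a/K)^L\le K^2$, which a constant $L$ achieves. Hence $\kappa\le K$.

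The game has linear size, and each player has at most three neighbors. Its fields are bounded by a constant, so a fixed inverse temperature puts all payoffs in $[-1,1]$. □

## 5 CONCLUSION

Response approximation and signal transmission give the same barrier for two actions, but they separate for larger action sets. In every regime settled here, signal transmission determines the complexity. The logit thresholds are then independent of the number of actions, and the field-error threshold of a substitute response is determined by its modulus of continuity.

The exact KL and residual thresholds beyond the gain limits of Table 1 remain open. Our proof needs the mass to grow no faster than the player may move, and at larger gains the binary schedule eventually violates this requirement. We also leave open the binary residual tolerances above $2/3$ identified by Anonymous (2026).

## REPRODUCIBILITY STATEMENT

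All results are proved analytically. Appendix A contains the extremal inequality, and Appendix B treats finite precision.

## AI USE STATEMENT

This paper was produced by an AI system. Its proofs have not been machine-checked.

## A THE EXTREMAL KL INEQUALITY

We prove Lemma 2.4. After bounding the clock, we reduce (10) to two actions. We then show that the pair defining $\mathfrak G(m)$ is stationary, and that a convex parametrization makes it globally extremal.

For a two-action pair with means $z<r=\tanh c$, write $e=c-\operatorname{artanh}z$. Direct differentiation gives

$$\partial_c\,d(z,\tanh c)=r-z,\qquad\partial_z\,d(z,\tanh c)=-e. \tag{14}$$

### A.1 The Clock

Let $J(z)=d(z,\tanh mz)$, so that $c=mz$, and put

$$E_1=1-m(1-r^2),\qquad E_2=m-\frac1{1-z^2}.$$

Then $J'=m(r-z)-e$ and $J''=-(mE_1+E_2)$. The function $J$ vanishes at both ends of $[0,s_m]$ and is positive inside. At an interior critical point,

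$$m=\frac e{r-z}=\frac1{r-z}\int_z^r\frac{dt}{1-t^2}. \tag{15}$$

The integrand is increasing, so $E_1,E_2>0$. Every interior critical point is therefore a nondegenerate maximum. Hence $z_m$ is unique, and it is smooth by the implicit function theorem. From $E_2>0$ we get $z_m<\sqrt{1-1/m}$, so $T(m)\to0$ as $m\downarrow1$.

Differentiating $m(r-z)=e$ in $m$, with $c=T(m)$ and $z=c/m$, gives

$$T'(m)=\frac{e+zE_2}{mE_1+E_2}. \tag{16}$$

Thus $T'\ge1$ is equivalent to $mE_1+(1-z)E_2\le e$.

By (15), $E_1$ is the average over $[z,r]$ of the product of the decreasing function $r^2-t^2$ and the increasing function $1/(1-t^2)$. Chebyshev's integral inequality gives $E_1\le e(2r+z)/3$. Also, $E_1+(1-z^2)E_2=m(r^2-z^2)=e(r+z)$. Therefore

$$mE_1+(1-z)E_2=\Big(m-\frac1{1+z}\Big)E_1+\frac{e(r+z)}{1+z}\le e\Big[\frac{m(2r+z)}3+\frac{r+2z}{3(1+z)}\Big].$$

The bracket increases in each of $m,r,z$. For $m\le5/4$ we have $z\le9/20$ and $r\le mz\le9/16$, so it is at most $21/32+39/116<1$. This proves part (a).

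### A.2 Reduction to Two Actions

For $U,W>0$, there is a unique two-action pair with likelihood ratios $\exp(-2U)$ and $\exp(2W)$. Its $\ell_1$ distance and divergence are

$$V(U,W)=\frac4{\coth U+\coth W},\qquad D(U,W)=\frac{V(U,W)}2\big[\phi(W)-\phi(-U)\big], \tag{17}$$

where $\phi(t)=t(1+\coth t)$. The function $V$ increases in both arguments.

Take $x,p,U,W$ as in part (b), and put $G=\mathfrak G(m)>0$. Merge the actions with $x_a<p_a$ into one action, and merge the rest into another. The resulting pair has parameters $0<U_0\le U$ and $0<W_0\le W$. It satisfies $V(U_0,W_0)=\|x-p\|_1$, and data processing gives $D(U_0,W_0)\le G$. On the other hand, bounding $t\log t$ by its chord between the two extreme ratios gives $G\le D(U,W)$.

Some point $(U_1,W_1)$ on the segment from $(U_0,W_0)$ to $(U,W)$ therefore has divergence exactly $G$. There $V(U_1,W_1)\ge\|x-p\|_1$, $U_1\le U$, and $W_1\le W$. Since $0<\nu\le1$, it suffices to prove that

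$$\Phi:=mV-(1+\nu)U-(1-\nu)W\le\Lambda\quad\text{on the curve }D(U,W)=G. \tag{18}$$

### A.3 Equality and Stationarity

In the coordinates $(z,c)$, we have $U=\frac12\log\frac{1+r}{1+z}$ and $W=\frac12\log\frac{1-z}{1-r}$. Hence $V=r-z$, $U+W=e$, and $W-U=D+ze$, so

$$\Phi=m(r-z)-(1-\nu z)e+\nu D.$$

Call $(z,c)=(z_m,T(m))$ the *extremal pair*. As the clock advances at unit speed, this pair moves with $\dot c=1$, $\dot m=\nu$, and $\dot z=(1-\nu z)/m$. By (14),

$$\Lambda=\frac{d}{d\tau}(mD)=\nu D+m(r-z)-(1-\nu z)e.$$

So (18) holds with equality at the extremal pair.

Now fix $m,\nu$ and move along the curve $D=G$. At the extremal pair, (14) and (15) give $dc/dz=m$. By (16),

$$\frac{d\Phi}{dz}=-mE_1-(1-\nu z)E_2+\nu e=0.$$

### A.4 Convexity Along the Level Curve

Put $X=\coth U$ and $Y=\coth W$. By (17), the equation $D=G$ separates as

$$\xi:=\tfrac G2X+\phi(-U)=\phi(W)-\tfrac G2Y. \tag{19}$$

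The function $\phi$ is positive, increasing, and convex, and $\phi(-U)\to0$ as $U\to\infty$. Hence $\xi\in(G/2,\infty)$ is a smooth parameter for the whole curve. Consider

$$S(\xi)=(X+Y)\big[\Lambda+(1+\nu)U+(1-\nu)W\big]=4m+(X+Y)(\Lambda-\Phi).$$

By Section A.3, $S=4m$ and $S'=0$ at the extremal pair. Thus (18) follows if $S$ is convex. The coefficients $\Lambda$ and $1\pm\nu$ are nonnegative, so we check the three terms separately.

**The Term $X+Y$.** We have $\xi=\frac G2X+(X-1)\operatorname{arcoth}X$. This is increasing in $X$, with second derivative $(X+1)^{-2}-(X^2-1)^{-1}<0$. So $X(\xi)$ is convex. Likewise, $\xi=(Y+1)\operatorname{arcoth}Y-\frac G2Y$ is decreasing in $Y$, with second derivative $(Y-1)^{-2}-(Y^2-1)^{-1}>0$. So $Y(\xi)$ is decreasing and convex.

**The Term $U(X+Y)$.** By (19), $\xi$ is decreasing and convex in $U$, so $U(\xi)$ is decreasing and convex. The product $UY$ of positive decreasing convex functions is convex. The product $UX=U\coth U$ is an increasing convex function of $U$, so it is convex in $\xi$.

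**The Term $W(X+Y)$.** By (19), this equals $W(X-1)+\xi+\frac G2Y$. It remains to treat $W(X-1)$.

The function $1/\phi(t)=\int_0^1\exp(-2ts)\,ds$ is convex, which means $\phi\phi''\le2\phi'^2$. Write $\xi=k(W)$ with $k(t)=\phi(t)-\frac G2\coth t$. Then $k'\ge\phi'>0$ and $k''\le\phi''$. Consequently $W'>0$ and

$$-\frac{W''}{W'}=\frac{k''}{k'^2}\le\frac{\phi''}{\phi'^2}\le\frac2{\phi(W)}\le\frac2\xi.$$

Since $X$ is convex and tends to $1$ as $\xi\downarrow G/2$, we also have $X'\ge(X-1)/\xi$. Therefore

$$\big(W(X-1)\big)''\ge W''(X-1)+2W'X'\ge2W'\Big(X'-\frac{X-1}\xi\Big)\ge0.$$

So $S$ is convex, and Lemma 2.4 follows. □

## B FINITE PRECISION

We show that the exact trajectory of Algorithm 1 can be approximated to $k$ bits in time polynomial in $k$, $N$, and the input length.

**Clocks.** Each schedule $m(\tau)$ is 1-Lipschitz, and those for the residual and field error have closed forms. For KL, $z_m$ lies in the interval where $E_1,E_2\ge0$, namely

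$$\big[m^{-1}\operatorname{arsinh}\sqrt{m-1},\ \sqrt{1-1/m}\,\big].$$

Its length is $\mathfrak B(m)=\Omega((m-1)^{3/2})$. Across it, $E_1$ increases from zero and $E_2$ decreases to zero, each at rate $\Omega(\sqrt{m-1})$. Thus $-J''=\Omega((m-1)^2)$ there, and bisection on $J'$ computes $T(m)$ in time polynomial in $k$ and $\log\frac1{m-1}$. If $m-1\le4^{-k-1}$, then $T(m)\le2^{-k}$ already. Since $T'\ge1$, a second bisection computes $m(\tau)$.

**Updates.** Rule (8) is an explicit formula. Its only denominator is a budget $\gamma^tv_i$, which has polynomial encoding length.

For rule (9), compare inputs $(Z,\Pi)$ and $(\tilde Z,\tilde\Pi)$ at the same levels $\alpha\le1\le\beta$. The masses added at coordinate $a$ differ by at most $|Z_a-\tilde Z_a|+|\Pi_a-\tilde\Pi_a|$. The masses removed differ by at most $|Z_a-\tilde Z_a|+Z_a|\log(\Pi_a/\tilde\Pi_a)|$. Correcting a level moves all coordinates in one direction, so its $\ell_1$ cost equals the mismatch in total mass.

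Hence (9) is Lipschitz, with an absolute constant, in $Z$ under $\ell_1$, in $\log\Pi$ under $\ell_\infty$, and in $\Delta_\pm$. Approximate values of $\Delta_\pm$ are truncated to their feasible ranges. The levels are found by bisection on $\alpha$ and $\log\beta$. Working with $\log\Pi$ avoids writing very small probabilities.

**Accumulated Error.** One round multiplies existing errors by a factor whose logarithm is polynomially bounded. Polynomially many bits therefore suffice for all $N$ rounds.

Finally, the residual is Lipschitz in the profile, and $\|y_i-h_i(p(y))\|_\infty$ is Lipschitz in $y$, with constants of polynomial encoding length. For KL,

$$D_{\rm KL}(x\|p(h))=\sum_ax_a\log x_a-\langle x,h\rangle+\log\sum_a\exp(h_a),$$

and $t\log t$ is Hölder continuous on $[0,1]$. In each case, a rational output with polynomially many bits increases the loss bound by at most $\delta/4$. This completes the proof of Theorem 1.1. □
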